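# Data-driven stochastic optimization under prior ambiguity: how many observations replace a log-Lipschitz prior?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic programs with a bounded loss, continuous in the decision, on a compact feasible region. The distribution is drawn from an unknown prior and observed through i.i.d. data. The prior has an $L$-log-Lipschitz density ($L\ge1$, in total variation) with respect to a given nondegenerate Dirichlet law. For finitely many scenarios, this covers every Lipschitz density on the simplex that is bounded away from zero. We construct one solution that uses $R+O(L^2)$ observations and, under every such prior, has a mean-risk no larger than that of the Bayes solution which knows the prior and uses $R$ observations. There is no error term, and the number of additional observations does not depend on $R$, the number of scenarios, or the program. If the loss depends on $T$ future periods, the number of additional observations required in the worst case has order $L^{2/T}R^{1-1/T}$ for large $R$, with upper and lower constants depending only on $T$. For a normal mean in a compact interval, no finite number suffices for all bounded losses, whereas $\lceil\pi\sigma^2L^2/2\rceil$ suffice for the Newsvendor problem.

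**Keywords** Data-driven stochastic optimization · Prior ambiguity · Bayes risk · Value of information · Dirichlet process · Newsvendor problem

## 1 Introduction

A stochastic program takes a probability distribution as input, and this distribution usually has to be inferred from data. If it is drawn from a known prior, then the best use of the data is to minimize the posterior expected loss. This moves the difficulty to the prior, which is seldom known either.

Rebennack [18] therefore sought a single data-driven solution that is good for many priors at once. He proved that the flat-prior Bayesian solution on a confidence region minimizes the mean-risk up to an additive bound, for every prior with a Lipschitz density and every sample size $R$. The bound is the error probability of the region plus a term that is typically of order $R^{-1/2}$. His paper closes by asking for models that minimize this bound, and for a form of robustness in which optimality holds on a whole neighborhood of posterior distributions.

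In this paper, we reduce the bound to zero and determine the price in data. A decision maker who knows the prior receives $R$ observations. We receive $R+k$ observations and must do at least as well under every admissible prior. A small additive bound does not settle how large $k$ must be, because the benefit of additional observations can be smaller still. In fact, the standard Bayesian solution fails this test for every $k$.

Our solution first computes an incumbent from $R$ observations. It then uses the additional observations to move only to a decision that all admissible posteriors weakly prefer to the incumbent. We prove that these cautious improvements are worth as much as knowledge of the prior.

For bounded losses and $L$-log-Lipschitz perturbations of a Dirichlet prior (Assumptions 1 and 2), the contributions are the following:

- For single-period programs, $O(L^2)$ additional observations suffice, for every $R\ge0$ and independently of the scenario set (Theorem 1). The solution is obtained from two ordinary stochastic programs.
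- If the loss depends on $T$ future periods, then $O(L^{2/T}R^{1-1/T})$ additional observations suffice for large $R$ (Theorem 2). No method achieves a smaller order in $R$ or $L$ (Theorem 3). Thus the prior is worth a constant number of observations for one period, order $R^{1/2}$ for two, and order $R^{2/3}$ for three.
- The standard Bayesian and the naïve solution do not have this property for any number of additional observations (Proposition 2).

We also treat the normal family of the Newsvendor example in [18]. There, no finite number works for all bounded losses (Proposition 3), but a number independent of $R$ works for the Newsvendor loss (Theorem 4).

Section 2 states the problem and reviews related work. Section 3 compares the effect of the prior with the effect of new data. Section 4 contains the proposed solution and the main results. Section 5 examines the standard approaches, Sect. 6 treats the normal family, and Sect. 7 concludes.

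We write $[y]_+=\max\{y,0\}$ and $(y)_r=y(y+1)\cdots(y+r-1)$. The letter $C$ denotes constants that depend only on $T$ and may change from line to line.

## 2 Stochastic optimization problem under prior ambiguity

Let $\Xi\subset\mathbb R^l$ be a closed set of scenarios, and let $\Theta$ be the set of all probability distributions on $\Xi$. We use the total variation distance $\|\theta-\theta'\|=\sup_B|\theta(B)-\theta'(B)|$. Given $\theta$, the observations $\mathbf X_1,\mathbf X_2,\dots$ and the future scenarios are i.i.d. with law $\theta$.

**Assumption 1** The feasible region $\mathbb X$ is a non-empty compact metric space. The loss $Q:\mathbb X\times\Xi^T\to\mathbb R$ is bounded, continuous in the decision, and measurable in the scenarios.

We call $(\mathbb X,Q)$ a *$T$-period program*. Its objective function is
$$q_{\mathbf x}(\theta):=\int Q(\mathbf x,\cdot)\,d\theta^{\otimes T}.$$
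The usual stochastic program has $T=1$. For $T\ge2$, the decision may also encode a non-anticipative policy. No convexity is assumed.

For a finite measure $b$ on $\Xi$ with mass $|b|>0$, let $\Pi_b$ be the Dirichlet law on $\Theta$ with parameter $b$. We fix a measure $a$ that is not concentrated on one point, put $A:=|a|$, and fix $L\ge1$.

**Assumption 2** The prior $W$ has a measurable density $w:\Theta\to(0,\infty)$ with respect to $\Pi_a$, and
$$|\log w(\theta)-\log w(\theta')|\le L\|\theta-\theta'\|\qquad\forall\,\theta,\theta'\in\Theta. \tag{1}$$
The set of these priors is denoted by $\mathcal W_L$.

If $\Xi$ is finite and $a$ is the counting measure, then $\Pi_a$ is the uniform distribution on the simplex. Every Lipschitz density bounded away from zero then satisfies (1) for some $L$.

**Definition 1** Let $\mathcal D_R$ be the set of measurable decision functions $d:\Xi^R\to\mathbb X$. The *mean-risk* of $d$ and the optimal mean-risk are
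$$\mathcal R_W(d):=\int_\Theta\int_{\Xi^R}q_{d(y)}(\theta)\,\theta^{\otimes R}(dy)\,W(d\theta),\qquad z_W^*(R):=\inf_{d\in\mathcal D_R}\mathcal R_W(d).$$

**Definition 2** The *sample value of the prior*, $\kappa_T(R,L)$, is the smallest $k\ge0$ such that every $T$-period program admits a decision function $d\in\mathcal D_{R+k}$ with
$$\mathcal R_W(d)\le z_W^*(R)\qquad\forall\,W\in\mathcal W_L. \tag{2}$$

**Remark 1** Lipschitz densities that may vanish cannot be admitted. Take $\Xi=\{0,1\}$, $t=\theta(\{1\})$ and $Q(x,\xi)=x(\xi-\frac12)$ on $\mathbb X=[0,1]$. For a density supported on $t\le\frac12$, the inequality in (2) forces $d\equiv1$. For one supported on $t\ge\frac12$, it forces $d\equiv0$.

### 2.1 Bayesian approach

We use three standard properties of the Dirichlet law [4, chapter 4].

- **(D1)** The probabilities of the cells of a finite partition have the Dirichlet distribution with parameters given by $b$. They are independent of the conditional distributions within the cells.
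- **(D2)** The posterior of $\Pi_b$ after observing $\xi$ is $\Pi_{b+\delta_\xi}$.
- **(D3)** $\Pi_{b+\delta_\xi}$ is the law of $(1-B)\theta+B\delta_\xi$, where $\theta\sim\Pi_b$ and $B\sim\mathrm{Beta}(1,|b|)$ are independent.

Let $\mathbb E_b$ denote expectation when $\theta\sim\Pi_b$ and $\xi_1,\xi_2,\dots$ are i.i.d. with law $\theta$. Put
$$Y_j:=\sum_{i=1}^j\delta_{\xi_i},\qquad Z(b):=\mathbb E_b[w(\theta)],\qquad \mathbb E_b^W[\,\cdot\,]:=\frac{\mathbb E_b[w(\theta)\,\cdot\,]}{Z(b)}.$$
For $b=a+\sum_{r\le R}\delta_{\mathbf X_r}$, the operator $\mathbb E_b^W$ is the conditional expectation given the data under the prior $W$. The law of $(\xi_1,\dots,\xi_j)$ under $\mathbb E_b^W$ has density $Z(b+Y_j)/Z(b)$ with respect to its law under $\mathbb E_b$.

The influence of a prior has often been expressed as a number of observations. Morita et al. [16] match curvatures of log-densities, and Reimherr et al. [19] match a chosen measure of posterior uncertainty; see [2] for a recent survey. These diagnostics concern one prior and one criterion, and they do not give a decision function satisfying (2). Sensitivity results bound the distance between posteriors [14] or the additive loss caused by a wrong prior [18, 21].

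The closest classical statement of the form (2) follows from the van Trees inequality [5]. For a normal mean with unit variance and squared error, the Bayes risk is at least $1/(R+J)$, where $J$ is the Fisher information of the prior. The mean of $R+\lceil J\rceil$ observations is therefore at least as good. That argument is tied to its loss function.

### 2.2 Robust and prior-independent approaches

Distributionally robust optimization provides high-probability guarantees and has asymptotic optimality properties with respect to them [7, 23]. It does not address (2). Comparing procedures by additional observations goes back to the deficiency of Hodges and Lehmann [9]. Definition 2 is modeled on the theorem of Bulow and Klemperer [1], in which one additional bidder replaces knowledge of the value distribution.

The form of our solution also has precedents. Petrik et al. [17] minimize robust regret relative to a baseline, and Wu et al. [24] apply risk measures to posterior distributions. To our knowledge, the guarantee (2) for arbitrary programs and the growth law for $\kappa_T$ are new.

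## 3 The effect of the prior and the effect of data

### 3.1 One observation

**Lemma 1** *If $n=|b|>L$, then for every $\xi\in\Xi$,*
$$1-\frac Ln\le\frac{Z(b+\delta_\xi)}{Z(b)}\le\Big(1-\frac Ln\Big)^{-1}.$$

*Proof* By (D3) and (1), the ratio lies between $\mathbb Ee^{-LB}$ and $\mathbb Ee^{LB}$. Now use $e^{-LB}\ge1-LB$ and $\mathbb EB^j=j!/(n+1)_j\le j!/n^j$. □

The proof of Theorem 1 needs nothing else from this section.

### 3.2 Several periods

Let $\mathcal F_T$ be the space of functions $f(\theta)=\int\varphi\,d\theta^{\otimes T}$ with $\varphi$ bounded and measurable. The effect of $j$ new observations on the posterior mean of $f$ is measured by
$$\Lambda_j(b,f):=\mathbb E_b\big|\mathbb E_{b+Y_j}f-\mathbb E_bf\big|.$$
This quantity is non-decreasing in $j$, because posterior means form a martingale.

**Lemma 2** *Let $f\in\mathcal F_T$, $n=|b|$ and $T\le k\le j$. Then*
$$(n+j)_T\,\Lambda_j(b,f)\le(T+1)\Big(\frac{2Tj}{k}\Big)^T(n+k)_T\,\Lambda_k(b,f).$$

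The next estimate is the main technical result. Its constant does not depend on the number of scenarios or on how rare they are.

**Proposition 1** *Let $w$ satisfy (1), $n=|b|\ge8L^2$, $T\le k\le n$ and $\vartheta:=L^2n^{T-1}/k^T$. Then*
$$\big|\mathbb E_b^Wf-\mathbb E_bf\big|\le C\big(\sqrt\vartheta+\vartheta\big)\Lambda_k(b,f)\qquad\forall f\in\mathcal F_T.$$

It suffices to prove both statements for finite $\Xi$. To see this, note that $w$ is bounded, so both sides of both inequalities are continuous in $\varphi$ for the norm $\mathbb E_b|\varphi(\xi_1,\dots,\xi_T)|$. Hence we may take $\varphi$ constant on products of cells of a finite partition, and discard cells of $b$-measure zero. Replace $w$ by its conditional expectation given the cell probabilities. By (D1), this is an average of functions of the cell probabilities that satisfy (1), so it satisfies (1) too.

For the rest of this section, let $\Xi=\{1,\dots,m\}$ and $b\in(0,\infty)^m$. We use multi-index notation, such as $(b)_\alpha=\prod_i(b_i)_{\alpha_i}$. Subtracting a constant, we assume $\mathbb E_bf=0$. Writing $f=\sum_{|\alpha|=T}f_\alpha\theta^\alpha$, we see that
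$$P(y):=(n+|y|)_T\,\mathbb E_{b+y}f=\sum_{|\alpha|=T}f_\alpha\,(b+y)_\alpha \tag{3}$$
is a polynomial of degree at most $T$. Moreover, $\mathbb E_b|P(Y_j)|=(n+j)_T\Lambda_j(b,f)$.

*Proof of Lemma 2* We use the symmetrization of Minsky and Papert [15]. Let $\bar P(i)$ be the average of $P(\sum_{s\in S}\delta_{\xi_s})$ over all $S\subset\{1,\dots,j\}$ of size $i$. The expression being averaged has degree at most $T$ in the indicators of $S$. A product of $r$ distinct indicators averages to $\binom ir/\binom jr$, so $\bar P$ is a polynomial of degree at most $T$.

We have $\bar P(j)=P(Y_j)$. By exchangeability, $\mathbb E_b|\bar P(i)|\le(n+k)_T\Lambda_k(b,f)$ for $i\le k$. Interpolate $\bar P$ at $0,i_0,\dots,Ti_0$, where $i_0=\lfloor k/T\rfloor\ge k/(2T)$. At $j$, each of the $T+1$ Lagrange polynomials has absolute value at most $(j/i_0)^T$. □

### 3.3 A dimension-free inequality for polynomials

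Fix $v\in(0,1]$. Let $\gamma_i\sim\mathrm{Gamma}(b_i,1)$ be independent. Given $\gamma$, let $U_i\sim\mathrm{Poisson}(v\gamma_i)$ be independent. Denote the law of $U$ by $\nu_b$, and define $\nu_c$ in the same way for $c\in[0,\infty)^m$. Then $\nu_{c+c'}=\nu_c*\nu_{c'}$.

Let $\|\cdot\|_c$ be the norm of $L^2(\nu_c)$. Put $\Delta_iG(y)=G(y+e_i)-G(y)$ and $\Delta^z=\prod_i\Delta_i^{z_i}$.

We need the classical formulas for Laguerre and Meixner polynomials [11, Sects. 9.10 and 9.12], in product form. The polynomials
$$\ell_\alpha(\gamma)=\sum_{u\le\alpha}(-1)^{|\alpha-u|}\binom\alpha u\frac{\gamma^u}{(b)_u},\qquad\text{with}\quad\mathbb E\ell_\alpha^2=\frac{\alpha!}{(b)_\alpha}, \tag{4}$$
are orthogonal for the law of $\gamma$. For positive $c$, the product Meixner polynomials $h_\alpha^c$ with leading term $y^\alpha/\alpha!$ are orthogonal for $\nu_c$. They satisfy
$$\|h_\alpha^c\|_c^2=\frac{(c)_\alpha}{\alpha!}\big(v(1+v)\big)^{|\alpha|},\qquad\Delta^zh_\alpha^c=h_{\alpha-z}^{c+z},\qquad\mathbb E[h_\alpha^b(U)\mid\gamma]=v^{|\alpha|}\frac{(b)_\alpha}{\alpha!}\ell_\alpha(\gamma), \tag{5}$$
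where $h_{\alpha-z}^{c+z}=0$ unless $z\le\alpha$.

By the Rodrigues formula, the coefficient of $h_\alpha^c$ in a function $G$ of polynomial growth is $\int\Delta^\alpha G\,d\nu_{c+\alpha}$. Hence the orthogonal projection $\mathrm{Pr}_r^c$ onto polynomials of degree at most $r$ obeys
$$\Delta^z\,\mathrm{Pr}_T^b\,G=\mathrm{Pr}_{T-|z|}^{b+z}\,\Delta^zG\qquad(|z|\le T). \tag{6}$$
Define
$$\|G\|_*:=\max_{|z|\le T}\|\Delta^zG\|_{b+z}.$$

**Lemma 3** *For real polynomials $F,H$ of degree at most $T$,*
$$\big|\mathbb E[F(U)H(U)]\big|\le C\,\|H\|_*\,\mathbb E|F(U)|.$$

This is a negative binomial counterpart of known mixed-norm inequalities for $U$-statistics [6, 20]. The first step of the proof is related to global hypercontractivity [10]. The second uses the truncation argument for $L^1$ Khintchine inequalities, as in [8].

*Proof* *Step 1: fourth moments.* Allow $H$ to have coefficients in a Hilbert space, and put $\|H\|_\circ:=\max_z\|\Delta^zH\|_b$. All polynomials are evaluated at $U$. We prove
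$$\mathbb E|H|^4\le C\,\|H\|_\circ^2\,\mathbb E|H|^2 \tag{7}$$
by induction on the degree. Degree zero is immediate.

In law, $U_i=\sum_{j\ge1}jU_{ij}$, where the $U_{ij}$ are independent Poisson variables with means
$$\lambda_{ij}=\frac{b_i}j\Big(\frac v{1+v}\Big)^j.$$
Put $D_{ij}G(y)=G(y+je_i)-G(y)$ and $\nabla G=(\sqrt{\lambda_{ij}}D_{ij}G)_{i,j}$. The Fock space representation [12] states that $\mathbb E|G|^2=\sum_{s\ge0}|\mathbb E\nabla^sG|^2/s!$. For a polynomial $G$ of degree $r$, it gives
$$\operatorname{Var}G\le\mathbb E|\nabla G|^2\le r\operatorname{Var}G. \tag{8}$$

The polynomial $\nabla H$ has lower degree than $H$, and $\nabla$ commutes with $\Delta^z$. Thus (8) and the induction hypothesis give
$$\mathbb E|\nabla H|^4\le C\|H\|_\circ^2\,\mathbb E|H|^2. \tag{9}$$
Newton's formula $D_{ij}H=\sum_{s=1}^T\binom js\Delta_i^sH$ shows that
$$\|D_{ij}H\|_\circ\le Cj^T\|H\|_\circ,\qquad|D_{ij}H|\le Cj^T\max_{s\le T}|D_{is}H|.$$
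Also, $\lambda_{ij}\le2^{T-j}\lambda_{is}$ for $s\le T\le j$. Applying the induction hypothesis to each $D_{ij}H$ and then (8), we obtain
$$\sum_{i,j}\lambda_{ij}\mathbb E|D_{ij}H|^4\le C\|H\|_\circ^2\sum_{i,j}\lambda_{ij}j^{2T}\mathbb E|D_{ij}H|^2\le C\|H\|_\circ^2\,\mathbb E|H|^2. \tag{10}$$
Finally, the first inequality of (8), applied to $|H|^2$, yields
$$\mathbb E|H|^4\le(\mathbb E|H|^2)^2+8\big(\mathbb E|H|^4\,\mathbb E|\nabla H|^4\big)^{1/2}+2\sum_{i,j}\lambda_{ij}\mathbb E|D_{ij}H|^4.$$
Together with (9) and (10), this proves (7).

*Step 2: truncation.* Let $H$ be real with $\|H\|_*\le1$. For $|z|\le T$ we have $\nu_{b+z}\ge\nu_z(\{0\})\nu_b\ge2^{-T}\nu_b$. Hence $\|H\|_\circ\le C$, and (7) bounds the fourth moment of every $\Delta^\alpha H(U)$ by $C$.

We have $H(y+u)=\sum_{|\alpha|\le T}\binom u\alpha\Delta^\alpha H(y)$, and the coefficients sum to at most $(1+|u|)^T$. Moreover, $\nu_{b+z}=\nu_b*\nu_z$ and $\int|y|^{4T}d\nu_z\le C$. Therefore
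$$\int H(y+u)^4\,\nu_{b+z}(dy)\le C\qquad(|u|,|z|\le T).$$
For $H':=H\,\mathbb 1\{|H|>\tau\}$, it follows that $\|H'(\cdot+u)\|_{b+z}\le C/\tau$. Expanding $\Delta^z$ into shifts and using (6), we get
$$\|\mathrm{Pr}_T^bH'\|_*\le\|H'\|_*\le\tfrac12$$
for a suitable $\tau$ depending only on $T$.

Let $s<\infty$ be the supremum of $\mathbb E[FH]$ over all such $H$. Since $F$ has degree at most $T$,
$$\mathbb E[FH]\le\tau\,\mathbb E|F|+\mathbb E\big[F\,\mathrm{Pr}_T^bH'\big]\le\tau\,\mathbb E|F|+s/2.$$
Thus $s\le2\tau\,\mathbb E|F|$. □

### 3.4 Proof of Proposition 1

*Step 1: reduction to Lemma 3.* Take $v=k/n$. The vector $\theta=\gamma/|\gamma|$ has law $\Pi_b$ and is independent of $|\gamma|=\sum_i\gamma_i$. Put
$$\omega(\gamma):=\frac{w(\theta)}{Z(b)},\qquad\tilde f(\gamma):=\frac{|\gamma|^Tf(\theta)}{(n)_T},\qquad\eta_\alpha:=\mathbb E[(\omega-1)\ell_\alpha].$$
Then $\tilde f$ is a polynomial of degree at most $T$, and $\mathbb E_b^Wf-\mathbb E_bf=\mathbb E[(\omega-1)\tilde f]$. Define
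$$H:=\sum_{|\alpha|\le T}\eta_\alpha v^{-|\alpha|}h_\alpha^b,\qquad F(U):=\mathbb E[\tilde f\mid U]=\frac{P(U)}{(1+v)^T(n)_T}.$$
The last identity follows from (3), because $\gamma_i$ given $U$ is Gamma with shape $b_i+U_i$ and rate $1+v$.

By (4) and (5), $\mathbb E[H(U)\mid\gamma]$ is the projection of $\omega-1$ onto polynomials of degree at most $T$. Hence
$$\mathbb E_b^Wf-\mathbb E_bf=\mathbb E[F(U)H(U)].$$
Given $|U|=j$, the vector $U$ has the law of $Y_j$. For $r\le T$, the $r$th factorial moment of $|U|$ is $v^r(n)_r\le(2k)^r$. Lemma 2 therefore gives
$$\mathbb E|F(U)|\le C\,\frac{(n+k)_T}{(n)_T}\,\mathbb E\big[\max\{1,|U|/k\}^T\big]\,\Lambda_k(b,f)\le C\Lambda_k(b,f).$$

By Lemma 3, it remains to prove $\|H\|_*\le C(\sqrt\vartheta+\vartheta)$. From (5),
$$\|\Delta^zH\|_{b+z}^2=\sum_{|\beta|\le T-|z|}\frac{(1+v)^{|\beta|}}{v^{2|z|+|\beta|}}\,\frac{(b+z)_\beta}{\beta!}\,\eta_{z+\beta}^2. \tag{11}$$

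*Step 2: the case $z=0$.* Put $\zeta(y)=Z(b+y)/Z(b)$. The bounded martingale $\zeta(Y_j)$ converges to $\omega$, since $\theta$ is the limit of the empirical frequencies. By Lemma 1, its relative increment at time $j$ is at most $2L/(n+j)$ in absolute value. Thus
$$\mathbb E\omega^2\le\prod_{j\ge0}\Big(1+\frac{4L^2}{(n+j)^2}\Big)\le e^{8L^2/n}\le1+\frac{16L^2}n\le3.$$
Bessel's inequality and (11) give $\|H\|_b^2\le(2/v)^T\cdot16L^2/n\le C\vartheta$.

*Step 3: the case $1\le|z|\le T$.* Let $\gamma^{(u)}$ be a vector of independent Gamma variables with shapes $u_i$, independent of $\gamma$. Put
$$\omega_z(\gamma):=\sum_{u\le z}(-1)^{|z-u|}\binom zu\,\mathbb E\big[\omega(\gamma+\gamma^{(u)})-\omega(\gamma)\,\big|\,\gamma\big].$$
The subtracted terms cancel because $z\ne0$. The expectation of $\omega_z$ under shapes $b+y$ is therefore $\Delta^z\zeta(y)$. Since $\gamma^y/(b)_y$ is the density that changes the shapes from $b$ to $b+y$, formula (4) gives
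$$\mathbb E[\omega_z\ell_\beta]=\Delta^{z+\beta}\zeta(0)=\eta_{z+\beta}.$$

Let $B=|\gamma^{(u)}|/(|\gamma|+|\gamma^{(u)}|)$. This variable is independent of $\theta$, and $\mathbb EB^j\le(T)_j/n^j$. By (1),
$$|\omega(\gamma+\gamma^{(u)})-\omega(\gamma)|\le\omega(\gamma)\,LBe^{LB}.$$
Expanding the exponential and using $n\ge8L$ gives
$$\mathbb E[B^2e^{2LB}]\le\frac{T(T+1)}{n^2}\Big(1-\frac{2L}n\Big)^{-T-2}\le\frac C{n^2}.$$
Bessel's inequality now shows that
$$\sum_\beta\frac{(b)_\beta}{\beta!}\eta_{z+\beta}^2\le\mathbb E\omega_z^2\le\frac{CL^2}{n^2}\qquad(1\le|z|\le T). \tag{12}$$

To pass from these weights to those in (11), use Vandermonde's identities
$$\frac{(b+z)_\beta}{\beta!}=\sum_{u\le\beta}\frac{(z)_u}{u!}\,\frac{(b)_{\beta-u}}{(\beta-u)!},\qquad\sum_{|u|=r}\frac{(z)_u}{u!}=\frac{(|z|)_r}{r!},$$
and apply (12) to each $z+u$ with $|z+u|\le T$. We obtain $\|\Delta^zH\|_{b+z}\le Cv^{-T}L/n\le C\vartheta$, because $L\ge1$. □

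## 4 Stochastic optimization with additional observations

### 4.1 The proposed solution

Put $C_1:=(T+1)(4T)^T$ and $\varepsilon_T:=1/(2C_1+6)$. For $f=\int\varphi\,d\theta^{\otimes T}$ and $|c|>L$, define the penalty
$$\mathrm{pen}_c(f):=\begin{cases}\dfrac L{|c|-L}\displaystyle\int|\varphi|\,\frac{dc}{|c|},&T=1,\\[3mm]\varepsilon_T\,\Lambda_k(c,f),&T\ge2.\end{cases}$$

**Definition 3** Given $R+k$ observations, put $b=a+\sum_{r\le R}\delta_{\mathbf X_r}$ and $c=a+\sum_{r\le R+k}\delta_{\mathbf X_r}$. First compute the incumbent
$$\mathbf x_0\in\operatorname{argmin}\{\mathbb E_b\,q_{\mathbf x}:\mathbf x\in\mathbb X\}.$$
Then let $d^*$ be a solution of
$$\min\big\{\mathbb E_c[q_{\mathbf x}-q_{\mathbf x_0}]+\mathrm{pen}_c(q_{\mathbf x}-q_{\mathbf x_0}):\mathbf x\in\mathbb X\big\}. \tag{13}$$

Both objective functions are continuous in $\mathbf x$ and measurable in the data, so measurable minimizers exist. Neither involves $W$.

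**Lemma 4** *Suppose that, for every $W\in\mathcal W_L$, every $f\in\mathcal F_T$ and all $b,c$ arising in Definition 3,*
$$|\mathbb E_c^Wf-\mathbb E_cf|\le\mathrm{pen}_c(f), \tag{14}$$
*and, whenever $\mathbb E_bf\le0$,*
$$\mathbb E_b^W\big[\mathbb E_{b+Y_k}f-\mathrm{pen}_{b+Y_k}(f)\big]_+\ge\mathbb E_b^Wf. \tag{15}$$
*Then $d^*$ satisfies (2).*

*Proof* Fix the first $R$ observations, and let $\mathbf x$ be the decision of any competitor in $\mathcal D_R$. The function $f=q_{\mathbf x_0}-q_{\mathbf x}$ satisfies $\mathbb E_bf\le0$. Both $\mathbf x_0$ and $\mathbf x$ are feasible in (13), so (14) implies
$$\mathbb E_c^W[q_{\mathbf x_0}-q_{d^*}]\ge\big[\mathbb E_cf-\mathrm{pen}_c(f)\big]_+.$$
Average over the $k$ additional observations. By (15), the expected improvement of $d^*$ over $\mathbf x_0$ is at least that of $\mathbf x$. Finally, average over the first $R$ observations. □

### 4.2 The main property of $d^*$

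**Theorem 1** *Let Assumptions 1 and 2 hold with $T=1$, and let $k=\lceil256L^2\rceil$. If $A+R\ge k$, then*
$$\mathcal R_W(d^*)\le\mathcal R_W(d)\qquad\forall\,d\in\mathcal D_R,\ W\in\mathcal W_L.$$
*For every $R\ge0$, we have $\kappa_1(R,L)\le2\lceil256L^2\rceil$.*

*Proof* Lemma 1 gives (14). To verify (15), put $n=|b|$ and $p=b/n$, and let $p_W$ be the law of $\xi_1$ under $\mathbb E_b^W$. For $f=\int\varphi\,d\theta$ with $\mathbb E_bf\le0$, set
$$\mu=\int\varphi\,dp\le0,\qquad\mu_W=\int\varphi\,dp_W,\qquad s=\int|\varphi|\,dp_W,\qquad S=\sum_{j=1}^k\varphi(\xi_j).$$
Let $\eta=L/(n-L)$ and $\epsilon=L/(n+k-L)$. By Lemma 1, $|dp/dp_W-1|\le\eta$. Hence
$$\mu_W\le\mu_W-\mu\le\eta s,\qquad\int|\varphi|\,dp\le(1+\eta)s. \tag{16}$$

Next we bound $\mathbb E_b^W|S|$ from below. For i.i.d. bounded variables $V_j,V_j'$, symmetrization and the sharp Khintchine inequality [22] give
$$2\,\mathbb E\Big|\sum_{j\le k}V_j\Big|\ge\mathbb E\Big|\sum_{j\le k}(V_j-V_j')\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_{j\le k}(V_j-V_j')^2\Big)^{1/2}\ge\sqrt{\frac k2}\,\mathbb E|V_1-V_1'|.$$
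Consequently,
$$\mathbb E|V_1|\le|\mathbb EV_1|+\mathbb E|V_1-V_1'|\le\Big(\frac1k+\frac{2\sqrt2}{\sqrt k}\Big)\mathbb E\Big|\sum_{j\le k}V_j\Big|\le\frac3{\sqrt k}\,\mathbb E\Big|\sum_{j\le k}V_j\Big|.$$
Applying this conditionally on $\theta$ yields $\mathbb E_b^W|S|\ge s\sqrt k/3$.

For $c=b+Y_k$, we have
$$(n+k)\big[\mathbb E_cf-\mathrm{pen}_c(f)\big]_+\ge[S]_++n\mu-\epsilon\int|\varphi|\,dc.$$
Also, $\mathbb E_b^W[S]_+=\frac12(\mathbb E_b^W|S|+k\mu_W)$. By (16), the left side of (15) minus its right side, multiplied by $n+k$, is at least
$$\frac{s\sqrt k}6-n(\mu_W-\mu)-\frac k2\mu_W-\epsilon(n+k)(1+\eta)s\ \ge\ sL\Big(\frac83-\frac{1.5}{0.99}-\frac1{0.99^2}\Big)\ge0.$$
Here we used $n\ge k\ge100L$. Lemma 4 proves the first claim.

If $A+R<k$, apply this claim with $R+k$ in place of $R$, and use $z_W^*(R+k)\le z_W^*(R)$. □

**Theorem 2** *Let Assumptions 1 and 2 hold with $T\ge2$. There is a constant $K$, depending only on $T$, with the following property. Put*
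$$n=A+R,\qquad n_0=\lceil(4K)^TL^{T+2}\rceil,\qquad k=\lceil KL^{2/T}n^{1-1/T}\rceil.$$
*If $n\ge n_0$, then $d^*$ satisfies (2). For every $R\ge0$, we have $\kappa_T(R,L)\le\max\{k,2n_0\}$.*

*Proof* Take $K\ge8T$ and suppose $n\ge n_0$. Then $k\ge T$, $n\ge8L^2$ and $2Lk\le n$. Proposition 1 applies to measures of mass $n$ and of mass $n+k$, in both cases with $\vartheta\le(2/K)^T$. Choose $K$ so large that its factor $C(\sqrt\vartheta+\vartheta)$ is at most $\varepsilon_T$. This proves (14).

Now let $\mu=\mathbb E_bf\le0$, $\Lambda=\Lambda_k(b,f)$ and $M_j=\mathbb E_{b+Y_j}f$. The choice of $K$ also gives
$$\mathbb E_b^Wf\le\mu+\varepsilon_T\Lambda. \tag{17}$$
By (D2) and Lemma 2 with $j=2k$,
$$\mathbb E_b\,\Lambda_k(b+Y_k,f)=\mathbb E_b|M_{2k}-M_k|\le(C_1+1)\Lambda.$$
By Lemma 1, the density of the additional observations satisfies
$$Z(b+Y_k)/Z(b)\ge(1-L/n)^k\ge\tfrac12.$$
Since $\mu\le0$ and $\mathbb E_b[M_k-\mu]_+=\Lambda/2$, the left side of (15) is at least
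$$\mu+\tfrac12\,\mathbb E_b\big[M_k-\mu-\varepsilon_T\Lambda_k(b+Y_k,f)\big]_+\ge\mu+\tfrac12\big(\tfrac12-\varepsilon_T(C_1+1)\big)\Lambda=\mu+\varepsilon_T\Lambda.$$
Together with (17), this proves (15), and Lemma 4 applies.

If $n<n_0$, first replace $R$ by $R+n_0$. The new mass lies in $[n_0,2n_0]$, so at most $n_0$ further observations are needed. □

Three features of these results deserve comment.

(i) The comparison holds conditionally on the first $R$ observations, and not only on average over them.

(ii) Neither the range of the loss nor the dimension of $\mathbb X$ or $\Xi$ enters the constants. Integer and non-convex programs are covered, as are programs with several optimal solutions.

(iii) The exponent has a simple interpretation. A prior can change a standardized posterior moment by order $L/\sqrt R$. In the direction of the $T$th Hermite polynomial, $k$ observations change it only by order $(k/R)^{T/2}$. The two effects balance at $k\approx L^{2/T}R^{1-1/T}$.

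### 4.3 Asymptotic analysis: the order is optimal

We start with a necessary condition that holds in any statistical model. Let $\Pi$ be a prior, let $|\psi|\le\frac12$, and let $W_\pm$ be proportional to $(1\pm\psi)\Pi$. Consider $q_x=-xf$ on $\mathbb X=[0,1]$, with $f$ bounded. Under $\Pi$, put
$$M_j=\mathbb E[f\mid\mathbf X_1,\dots,\mathbf X_j],\qquad G=\mathbb E[f\psi\mid\mathbf X_1,\dots,\mathbf X_R].$$

**Lemma 5** *If $N\ge R$ and some $d\in\mathcal D_N$ satisfies $\mathcal R_{W_\pm}(d)\le z_{W_\pm}^*(R)$ for both signs, then*
$$\mathbb E|M_N|-\mathbb E|M_R|\ge\mathbb E\big[|G|-|M_R|\big]_+. \tag{18}$$

*Proof* The hypothesis says that $\mathbb E[d\,f(1\pm\psi)]\ge\mathbb E[M_R\pm G]_+$. Averaging the two inequalities gives
$$\mathbb E[M_N]_+\ge\mathbb E[d\,f]\ge\mathbb E[M_R]_++\tfrac12\,\mathbb E\big[|G|-|M_R|\big]_+.$$
Now use $[y]_+=(|y|+y)/2$ and $\mathbb EM_N=\mathbb EM_R$. □

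The objective is linear in $x$, so the lemma also covers randomized decision functions.

**Theorem 3** *For every $T\ge1$, there is $c_T>0$, depending only on $T$, such that*
$$\kappa_T(R,L)>c_T\,L^{2/T}R^{1-1/T}$$
*for all $L\ge1$ and all $R\ge R_0(a,L,T)$.*

*Proof* Put $g=L^{1/T}R^{(T-1)/(2T)}$, so that $g\ge1$ and $g=o(\sqrt R)$. Let $0\le k\le\epsilon^2g^2$ and $N=R+k$, where $\epsilon\in(0,1]$ will depend only on $T$. We construct an instance that violates (18). All limits are for $R\to\infty$, uniformly in these $k$.

*Step 1: the instance.* Choose $\Xi_1\subset\Xi$ with $0<a_1:=a(\Xi_1)<A$. Let $t=\theta(\Xi_1)$, and let $S_j$ count the observations in $\Xi_1$ among the first $j$. Under $\Pi=\Pi_a$, the posterior of $t$ is $\mathrm{Beta}(a_1+S_j,\,A-a_1+j-S_j)$. Put
$$s_1=\lfloor R/2\rfloor,\qquad s_0=\mathbb E[S_N\mid S_R=s_1]=N/2+O(1),\qquad\tau=2\sqrt R\,(t-\tfrac12).$$

Since $\mathbb E[t^r\mid S_N]=(a_1+S_N)_r/(A+N)_r$, there is a unique polynomial $f(t)$ of degree $T$ with
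$$M_N=(S_N-s_0)^T.$$
It belongs to $\mathcal F_T$, so $q_x=-xf$ is the objective of a $T$-period program. Take
$$\psi=\frac L{4\sqrt R}\cos\Big(\tau-\frac{T\pi}2\Big).$$
For $R\ge L^2$, we have $|\psi|\le\frac12$ and $|d\psi/dt|\le L/2$. Hence $W_\pm\in\mathcal W_L$.

Let $\pi_0>0$ be the density of $t$ at $\frac12$ under $\Pi_a$. Stirling's formula gives
$$\mathbb P(S_R=s_1+u)=\frac{\pi_0+o(1)}R\qquad\text{uniformly for }|u|\le R^{3/4}. \tag{19}$$

*Step 2: the left side of (18).* Given $S_R=s_1+u$, write
$$S_N-s_0=\lambda u+V,\qquad\lambda=\frac{A+N}{A+R}\in[1,2].$$
The variable $V$ is $A+N$ times the change in the posterior mean of $t$. It is therefore a sum of $k$ martingale differences, each bounded by $2$. If $|V|<|u|$, then $M_N$ has the sign of $u^T$. Whenever $\lambda u+V$ does not have the sign of $u$, we have $|M_N|\le|V|^T$. For $k\ge1$, the Cauchy–Schwarz and Azuma inequalities thus give
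$$\mathbb E\big[|M_N|\,\big|\,S_R\big]-|M_R|\le2\,\mathbb E\big[|V|^T\,\mathbb 1\{|V|\ge|u|\}\,\big|\,S_R\big]\le Ck^{T/2}e^{-u^2/(16k)}.$$
The values $|u|>R^{3/4}$ contribute $o(1/R)$. Summing over the others with (19), we find
$$\mathbb E|M_N|-\mathbb E|M_R|\le\frac{\pi_0}R\big(C(\epsilon g)^{T+1}+o(1)\big). \tag{20}$$
This also holds for $k=0$, when the left side vanishes.

*Step 3: the right side of (18).* Write $f=(\sqrt R/2)^T\bar f(\tau)$ and $y=2(S_N-s_0)/\sqrt R$. Let $\mathcal Z$ be standard normal. For fixed real $y$, the Beta posterior of $\tau$ converges to the law of $y+\mathcal Z$, together with all moments.

On polynomials of degree at most $T$, the posterior expectation operator therefore converges to $p\mapsto\mathbb E\,p(\,\cdot+\mathcal Z)$. This limit is invertible and maps the Hermite polynomial $\mathrm{He}_T$ to $y^T$. Hence $\bar f\to\mathrm{He}_T$ coefficientwise.

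Given $S_R=s_1+u$ with $|u|\le g$, the posterior of $\tau$ converges to the standard normal law with all moments, uniformly in $u$. Gaussian integration by parts gives
$$\mathbb E\big[\mathrm{He}_T(\mathcal Z)\cos(\mathcal Z-T\pi/2)\big]=\mathbb E\cos\mathcal Z=e^{-1/2}.$$
For these $u$ and large $R$, it follows that
$$G=2^{-T-2}g^T\big(e^{-1/2}+o(1)\big)\ge2^{-T-3}g^T.$$

If $|u|\le\epsilon g$, then $|M_R|\le C(|u|^T+k^{T/2})\le C(\epsilon g)^T$. For small $\epsilon$, this is at most $2^{-T-4}g^T$. There are at least $\epsilon g$ such integers $u$, so (19) yields
$$\mathbb E\big[|G|-|M_R|\big]_+\ge\frac{\pi_0}R\,2^{-T-5}\,\epsilon\,g^{T+1}. \tag{21}$$
For $\epsilon$ small in terms of $T$ and $R$ large, (20) and (21) contradict (18). Take $c_T=\epsilon^2$. □

Theorems 1–3 combine into the following law.

**Corollary 1** *Under Assumptions 1 and 2, for every $T\ge1$ and all $R$ sufficiently large in terms of $a$, $L$ and $T$,*
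$$c_T\,L^{2/T}R^{1-1/T}\le\kappa_T(R,L)\le C\,L^{2/T}R^{1-1/T}.$$

### 4.4 The complexity of the proposed model

For $T=1$, put $D(\mathbf x,\xi)=Q(\mathbf x,\xi)-Q(\mathbf x_0,\xi)$ and $\epsilon=L/(|c|-L)$. In Theorem 1, we have $\epsilon<1$. Problem (13) is the ordinary stochastic program with distribution $c/|c|$ and loss
$$\max\{(1+\epsilon)D(\mathbf x,\xi),\ (1-\epsilon)D(\mathbf x,\xi)\}.$$
It weights losses against the incumbent slightly more than gains. A convex program stays convex. With finitely many scenarios, a linear program stays linear, at the cost of one variable and two constraints per scenario.

For $T\ge2$, the objective of (13) has the form $\mathbb EM+\varepsilon_T\mathbb E|M-\mathbb EM|$, where $M=\mathbb E_{c+Y_k}[q_{\mathbf x}-q_{\mathbf x_0}]$. This functional is convex, and it is monotone because $\varepsilon_T\le\frac12$. Convexity is thus preserved here too. The objective contains nested expectations, and we make no claim about the cost of evaluating it.

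## 5 Limits of the standard Bayesian and the naïve approach

The cautious second step cannot be replaced by simply giving more data to a standard method. Let $\Xi=\{0,1\}$, let $a$ be the counting measure, and put $t=\theta(\{1\})$. Consider a method that solves the program for an estimate $\hat t$ computed from $N\ge1$ observations.

**Proposition 2** *Suppose that $\hat t\le1/(N+2)$ when all observations are zero. Then there are a single-period linear program and a prior $W\in\mathcal W_L$ for which the mean-risk of the method exceeds $z_W^*(R)$ for every $R\ge0$.*

*Proof* Let $w\propto e^{Lt}$. Among all samples of size $N$, the posterior mean of $t$ is smallest when all observations are zero. Call this value $t_*$. Because $w$ is strictly increasing, $t_*>1/(N+2)$.

Choose $t_0$ strictly between these two numbers, and let $Q(x,\xi)=x(\xi-t_0)$ on $[0,1]$. After any sample, every $x>0$ has positive posterior expected loss. The method selects $x=1$ with positive probability, so its mean-risk is positive. The constant decision $x=0$ has mean-risk zero. □

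The hypothesis holds for the naïve approach with the sample mean and for the standard Bayesian solution with the uniform prior. It also holds for the confidence region solution of [18] whenever the region for the all-zero sample is an interval containing $0$.

## 6 The normal family and the Newsvendor problem

We now leave the Dirichlet setting and turn to the family used in [18, Sect. 6.1]. Let $\xi\sim\mathcal N(\theta,\sigma^2)$ with known $\sigma$, and let $\Theta$ be a compact interval of positive length. In this section, $L>0$ is arbitrary, and $\mathcal W_L$ consists of the priors on $\Theta$ whose Lebesgue density has an $L$-Lipschitz logarithm. In the proofs, we rescale to $\sigma=1$ and put $N=R+k$.

### 6.1 Arbitrary bounded losses

**Proposition 3** *For all $R,k\ge0$, there is a single-period program with bounded continuous loss for which no $d\in\mathcal D_{R+k}$ satisfies (2).*

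*Proof* In Lemma 5, let $\Pi$ be uniform and $\psi=-\epsilon|\theta-\theta_0|$. Here $\theta_0$ is an interior point, and $\epsilon>0$ is so small that $|\psi|\le\frac12$ and $W_\pm\in\mathcal W_L$. Let $\chi$ be smooth, supported near $\theta_0$, with $0\le\chi\le\chi(\theta_0)=1$. Put $f=\chi''e^{N\theta^2/2}$.

If the $N$ observations sum to $s$, then $M_N$ is a positive multiple of
$$\int\chi''e^{s\theta}d\theta=s^2\int\chi e^{s\theta}d\theta\ge0.$$
Hence $M_R\ge0$ as well, and the left side of (18) is zero.

If the first $R$ observations sum to $s$, then $M_R+G$ is a positive multiple of $\int\chi''(1+\psi)e^{s\theta+k\theta^2/2}d\theta$. The second derivative of $(1+\psi)e^{s\theta+k\theta^2/2}$ is a bounded function plus a negative point mass at $\theta_0$. If the support of $\chi$ is short enough, the integral is therefore negative for all $|s|\le1$. Thus the right side of (18) is positive.

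This strict violation persists under small uniform changes of $f$. Finally, the functions $\theta\mapsto\mathbb E_\theta\varphi(\xi)$ with $\varphi$ bounded and continuous include all trigonometric polynomials, so they are dense in $C(\Theta)$. Take $Q(x,\xi)=-x\varphi(\xi)$ for a suitable $\varphi$. □

### 6.2 The Newsvendor loss

Let $Q(x,\xi)=c_1[x-\xi]_++c_2[\xi-x]_+$ with $c_1,c_2>0$, and let $\mathbb X=[\underline x,\bar x]$.

**Theorem 4** *If $k\ge\pi\sigma^2L^2/2$, then for every $R\ge0$ the Newsvendor problem admits a decision function $d\in\mathcal D_{R+k}$ satisfying (2).*

*Proof* *Step 1: a Gaussian inequality.* Let $\Phi$ be the standard normal distribution function, and put $I=\Phi'\circ\Phi^{-1}$ with $I(0)=I(1)=0$. For a standard normal vector $\mathcal Z$ and an event $E$, comparison with a half-space gives
$$\big|\mathbb E[\mathcal Z\mathbb 1_E]\big|\le I(\mathbb P(E)). \tag{22}$$

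We also have $I(p)\ge\sqrt{8/\pi}\,p(1-p)$. Indeed, since $I''=-1/I$, the difference of the two sides is first concave and then convex on $[0,\frac12]$. It vanishes at $0$ and has a double zero at $\frac12$, and it is symmetric about $\frac12$.

We claim that every random variable $B\in[0,1]$ with mean $\beta$ satisfies
$$\big(\mathbb EI(B)\big)^2+\frac2\pi\big(\mathbb E|B-\beta|\big)^2\le I(\beta)^2. \tag{23}$$
This is clear for constant $B$. Otherwise, let $p=\mathbb P(B>\beta)$, and let $\beta_+,\beta_-$ be the conditional means of $B$ on this event and on its complement. Apply (22) to
$$E=\{\mathcal Z_2<\Phi^{-1}(p),\ \mathcal Z_1<\Phi^{-1}(\beta_+)\}\cup\{\mathcal Z_2\ge\Phi^{-1}(p),\ \mathcal Z_1<\Phi^{-1}(\beta_-)\}.$$
This yields
$$\big(pI(\beta_+)+(1-p)I(\beta_-)\big)^2+I(p)^2(\beta_+-\beta_-)^2\le I(\beta)^2.$$
The concavity of $I$, the lower bound on $I(p)$, and $\mathbb E|B-\beta|=2p(1-p)(\beta_+-\beta_-)$ give (23).

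*Step 2: reduction to mixtures.* The set $\mathcal D_N$ is convex and weakly compact in $L^2$ of the marginal law of the data under the uniform prior. Each $\mathcal R_W$ is convex and norm-continuous on it, hence weakly lower semicontinuous. By the minimax theorem [3], it suffices to prove
$$z_{\bar W}^*(N)\le\sum_j\lambda_j\mathcal R_{W_j}(d_j) \tag{24}$$
for every finite mixture $\bar W=\sum_j\lambda_jW_j$ with $\lambda_j>0$ and $W_j\in\mathcal W_L$, and for all $d_j\in\mathcal D_R$.

*Step 3: comparison of power functions.* Let $\bar w$ be the density of $\bar W$. Fix $y\in(\underline x,\bar x)$, and put
$$\pi_j=\frac{\lambda_jw_j}{\bar w},\qquad\beta_j(\theta)=\mathbb P_\theta(d_j>y),\qquad\beta=\sum_j\pi_j\beta_j.$$
By (22), $|\beta_j'|\le\sqrt R\,I(\beta_j)$. Almost everywhere,
$$\beta'=\sum_j\pi_j\beta_j'+\sum_j\pi_j(\log w_j)'(\beta_j-\beta).$$
The Cauchy–Schwarz inequality and (23) therefore give
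$$|\beta'|\le\sqrt{R+\pi L^2/2}\;I(\beta)\le\sqrt N\,I(\beta).$$
Thus either $\beta$ is identically $0$ or identically $1$, or $\Phi^{-1}\circ\beta$ is $\sqrt N$-Lipschitz.

We conclude as in Lehmann's comparison of experiments [13]. The marginal cost $g_y(\theta)=\partial_yq_y(\theta)=(c_1+c_2)\Phi(y-\theta)-c_2$ decreases in $\theta$. Choose $\theta_y\in\Theta$ such that $g_y\ge0$ to its left and $g_y\le0$ to its right. A threshold test on the mean of $N$ observations has power
$$\tilde\beta(\theta)=\Phi\big(\Phi^{-1}(\beta(\theta_y))+\sqrt N(\theta-\theta_y)\big).$$
The Lipschitz bound implies $g_y\tilde\beta\le g_y\beta$ on $\Theta$. In the two constant cases, take $\tilde\beta=\beta$.

Let $\bar d\in\mathcal D_N$ be the Bayes solution for $\bar W$. The event $\{\bar d>y\}$ occurs exactly when the posterior mean of $g_y$ is negative. It therefore minimizes $\int\bar w\,g_y\,\mathbb P_\theta(E)\,d\theta$ over all events $E$ determined by the $N$ observations. In particular,
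$$\int\bar w\,g_y\,\mathbb P_\theta(\bar d>y)\,d\theta\le\int\bar w\,g_y\,\beta\,d\theta.$$
Integrating over $y$ and using $q_x=q_{\underline x}+\int_{\underline x}^{\bar x}g_y\,\mathbb 1\{x>y\}\,dy$ proves (24). □

Unlike Theorems 1 and 2, this result proves existence without constructing the decision function.

### 6.3 Illustrative example

The example in [18] has $\sigma=10$, $\Theta=[40,55]$ and $R=20$. Its truncated normal prior, with mean $47.5$ and standard deviation $15$, has $L=7.5/225=1/30$. Theorem 4 applies with $k=1$ whenever $L\le\sqrt{2/\pi}/10\approx0.0798$.

Hence a single decision function with 21 observations matches the prior-specific optimum with 20 observations. It does so simultaneously for the uniform prior, the truncated normal prior and every other prior in this class. The triangular prior of that example vanishes at the endpoints and is not covered.

## 7 Conclusions

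For log-Lipschitz perturbations of a Dirichlet prior, additional data remove the optimality gap caused by not knowing the prior. For single-period programs with bounded loss, $O(L^2)$ observations suffice at every sample size. For $T$ periods and large $R$, the exact order is $L^{2/T}R^{1-1/T}$. One explicit construction attains these orders and preserves convexity. It improves a Bayesian incumbent only where all admissible posteriors agree.

We have not optimized the constants. For $T\ge2$, we do not know whether the term of order $L^{T+2}$ for small samples can be reduced to $L^2$. Section 6 shows that, within a parametric family, the answer depends on the class of losses. Characterizing the pairs of families and loss classes for which the sample value of the prior stays bounded remains open.
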